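\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\title{Representing tame preorders with tame monotones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strict and injective monotones are usually constructed as infinite sums, even when the preorder is given by a finite formula. We study tame preorders, that is, preorders which are semialgebraic or, more generally, definable in an o-minimal expansion of the real field. We show that a tame preorder with a strict monotone has a tame one. If its ground set has dimension $d$, then it has an injective monotone if and only if $2d+1$ tame strict monotones jointly distinguish its equivalence classes. Neither totality nor continuity is assumed. If the preorder is closed and its ground set is locally closed, then such functions always exist and can be chosen continuous. This is a tame version of Levin's theorem. We also prove that a tame preorder either has a countable multi-utility or needs continuum many functions in every multi-utility. Finally, we answer a question of Hack, Braun and Gottwald: trumping has an injective monotone, although on four or more outcomes its multi-utilities need continuum many functions.
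\end{abstract}

\section{Introduction}

Preordered spaces $(X,\preceq)$ are classified by their \emph{monotones}, the functions $u:X\to\R$ with $u(x)\le u(y)$ whenever $x\preceq y$. Write $x\sim y$ if $x\preceq y\preceq x$, and $x\prec y$ if $x\preceq y$ and $x\not\sim y$. A monotone is \emph{strict} (a \emph{Richter-Peleg function}) if $x\prec y$ implies $u(x)<u(y)$, and \emph{injective} if $u(x)=u(y)$ implies $x\sim y$. A family of monotones is a \emph{multi-utility} if, whenever $y\not\preceq x$, some member satisfies $u(x)<u(y)$. Hack, Braun and Gottwald \cite{HBG} introduced injective monotones and proved that
\[
\exists\text{ countable multi-utility}\ \Rightarrow\ \exists\text{ injective monotone}\ \Rightarrow\ \exists\text{ strict monotone},
\]
where neither implication can be reversed. Their construction, like the classical ones for strict monotones, adds up infinitely many functions, which makes the result hard to evaluate or optimize. They asked for injective monotones with a simpler description, for conditions that give continuous ones, and whether trumping has an injective monotone.

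Here, we ask whether a preorder given by a finite formula has monotones given by formulas of the same kind. We take this to mean definability in an o-minimal structure, or \emph{tameness}. For \emph{total} preorders, tame representations were obtained by Blume and Zame \cite{BZ} and by Richter and Wong \cite{RW}, under continuity assumptions. We answer the question for all tame preorders and all three classes above.

In Section \ref{sec:tame}, we show that a tame preorder with a strict monotone has a tame one, and that its injective monotones can be replaced by $2\dim X+1$ tame strict monotones. In Section \ref{sec:top}, we show that closed tame preorders on locally closed sets always have such functions, and that they can be chosen continuous. Section \ref{sec:opt} explains how they select unique optima. In Section \ref{sec:mu}, we characterize the tame preorders with a countable multi-utility. Such a multi-utility can be made tame if it can be made Borel, but not in general.

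We begin with trumping, which shows what a simple substitute for an injective monotone looks like, and why it cannot always be extracted from a countable multi-utility.

\section{Example: trumping and the power sums}\label{sec:ex}

Let $\mathbb P_n$ be the set of probability distributions on $n$ outcomes. In the \emph{uncertainty preorder}, $p\preceq_U q$ means that, for every $i$, the sum of the $i$ largest components of $p$ is at least that of $q$. \emph{Trumping} allows a catalyst: $p\preceq_T q$ if $p\otimes r\preceq_U q\otimes r$ for some distribution $r$ on a finite set. (The opposite orientation is also common, and only changes the sign of the monotones.) For $p$ of full support and $\alpha\in\R$, put
\[
S_\alpha(p):=\sum_{i=1}^n\frac{p_i^\alpha-1-\alpha(p_i-1)}{\alpha(1-\alpha)},
\]
extended continuously to $\alpha=0,1$. Each $S_\alpha$ is symmetric and strictly concave. By the theorem of Turgut \cite[Theorem 1]{Tur} and Klimesh \cite{Kli}, if $p,q$ have full support and are not permutations of each other, then
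\begin{equation}\label{eq:KT}
p\preceq_T q\iff S_\alpha(p)<S_\alpha(q)\quad\forall\alpha\in\R .
\end{equation}

To bound the size of multi-utilities, we use the following notion. In any preordered space, call $(x,y)$ a \emph{test pair} if $y\not\preceq x$. Two test pairs $(x,y)$ and $(x',y')$ \emph{conflict} if $y\preceq x'$ or $y'\preceq x$. Given a multi-utility, every test pair satisfies $u(x)<c<u(y)$ for some member $u$ and some $c\in\mathbb Q$, and conflicting pairs cannot share both $u$ and $c$. Hence, if there are $\mathfrak c=|\R|$ pairwise conflicting test pairs, then every multi-utility has at least $\mathfrak c$ members.

\begin{proposition}\label{prop:trump}
Consider $(\mathbb P_n,\preceq_T)$.
\begin{enumerate}[label=(\roman*)]
\item The functions $u_k(p):=-\sum_ip_i^k$, $2\le k\le n$, are monotones, and their values determine $p$ up to equivalence. In particular, there is an injective monotone.
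\item If $n\ge4$, then every multi-utility has at least $\mathfrak c$ members.
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ By concavity, $u_k$ is a monotone for $\preceq_U$. Since power sums are multiplicative under $\otimes$, it is also one for $\preceq_T$. By Newton's identities, the $u_k$ determine $p$ up to permutation. Thus they form a finite multi-utility for a preorder that contains $\preceq_T$ and has the same equivalence classes. That preorder has an injective monotone by \cite[Proposition 5]{HBG}, and it is one for $\preceq_T$ as well.

$(ii)$ Let $e$ be the uniform distribution. For $s\in[0,\frac1{12}]$ and $t\in[0,1]$, put
\[
p_s:=e+\tfrac{1-s}{7n}(6,0,0,-6,0,\dots,0),\qquad q_t:=e+\tfrac{1-t}{7n}(5,5,-5,-5,0,\dots,0).
\]
The largest component of $p_s$ is at least $\frac{25}{24}$ times that of $q_t$, and its smallest component is at most $\frac34$ times that of $q_t$. Hence $S_\alpha(p_s)<S_\alpha(q_t)$ for all $s,t$ once $|\alpha|$ is large. By \eqref{eq:KT} and compactness, $T_s:=\{t\mid p_s\preceq_Tq_t\}$ is open in $[0,1]$.

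By strict concavity and symmetry, $S_\alpha(p_s)$ and $S_\alpha(q_t)$ increase strictly with $s$ and $t$, and $1\in T_s$. Since $2\cdot 6^2<4\cdot5^2$, we have $S_2(p_s)>S_2(q_0)$, so $0\notin T_s$. Therefore $T_s=(\tau(s),1]$ for some $\tau(s)\ge0$, and $(q_{\tau(s)},p_s)$ is a test pair. If $s<s'$, then
\[
S_\alpha(p_s)<S_\alpha(p_{s'})\le S_\alpha(q_{\tau(s')})\qquad\forall\alpha\in\R,
\]
so $p_s\preceq_Tq_{\tau(s')}$. These test pairs are thus pairwise conflicting.
\end{proof}

For $n\ge4$, trumping therefore has an injective monotone and no countable multi-utility. Notice, the injective monotone comes from finitely many polynomial monotones. We now show that this reflects a general fact.

\section{Tame monotones}\label{sec:tame}

An expansion of the ordered field $\R$ is \emph{o-minimal} if every subset of $\R$ definable in it by a first-order formula with parameters is a finite union of points and intervals \cite{vdD}. The basic example is the field itself, whose definable sets are the semialgebraic sets. Adding the exponential function gives another example \cite{Wil}, in which Shannon entropy and the condition in \eqref{eq:KT} are definable. We fix one such structure, and call a set, function or family \emph{tame} if it is definable in it. The facts we use are collected in Appendix \ref{app:facts}.

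\begin{definition}[Tame preorders and joint injectivity]
A preordered space $(X,\preceq)$ is \emph{tame} if $X\subseteq\R^n$ is a nonempty tame set and $\preceq$ is a tame subset of $X\times X$. Monotones $u_1,\dots,u_k$ are \emph{jointly injective} if $u_i(x)=u_i(y)$ for all $i$ implies $x\sim y$.
\end{definition}

Tame injections preserve dimension, so no single tame monotone is injective when $X/{\sim}$ has dimension at least two. A finite jointly injective family is thus the most one can ask for.

\begin{theorem}\label{thm:main}
Let $(X,\preceq)$ be a tame preordered space and $d:=\dim X$.
\begin{enumerate}[label=(\roman*)]
\item There exists a strict monotone if and only if there exists a tame strict monotone.
\item There exists an injective monotone if and only if there exist $2d+1$ jointly injective tame strict monotones.
\end{enumerate}
\end{theorem}

The monotones in the hypotheses are arbitrary functions, while those in the conclusions are definable in the same structure as the preorder. In particular, semialgebraic preorders get semialgebraic monotones.

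After a semialgebraic homeomorphism, we may assume $X\subseteq(0,1)^n$, and we do so in the proofs. We rely on two results, both proved in the appendix. The first and main one treats the pointwise order on a family of functions.

\begin{proposition}\label{prop:key}
Let $(\varphi_x)_{x\in X}$ be a tame family of $1$-Lipschitz functions $[0,1]^n\to[0,1]$. Call $u:X\to\R$ \emph{admissible} if, for all $x,y\in X$,
\[
u(x)-u(y)\le\rho(x,y):=\max_z\big(\varphi_x(z)-\varphi_y(z)\big)_+ .
\]
Then there are finitely many tame admissible functions $u_1,\dots,u_k$ such that $u_i(x)=u_i(y)$ for all $i$ implies $\varphi_x=\varphi_y$.
\end{proposition}

Admissible functions respect the pointwise order and are $1$-Lipschitz for the supremum norm. Evaluations $x\mapsto\varphi_x(z)$ are admissible, but finitely many of them miss a small bump of variable position. Integration detects every bump, but it does not preserve semialgebraicity.

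The second result reduces general preorders to this case. Write $\dn x:=\{z\mid z\preceq x\}$ and $\up x:=\{z\mid x\preceq z\}$. For tame $Z\subseteq X$, define
\[
x\equiv_Zy\ :\Leftrightarrow\ \cl(Z\cap\dn x)=\cl(Z\cap\dn y)\ \text{ and }\ \cl(Z\cap\up x)=\cl(Z\cap\up y).
\]
Let $P$ be either $\{(x,y)\mid x\prec y\}$ or $\{(x,y)\mid x\not\sim y\}$, and put
\[
Z':=\{y\in Z\mid \exists x\in X:\ (x,y)\in P\text{ and }x\equiv_Zy\}.
\]

\begin{lemma}\label{lem:drop}
If some monotone $u$ satisfies $u(x)\ne u(y)$ for all $(x,y)\in P$, then $\dim Z'<\dim Z$ for every nonempty tame $Z\subseteq X$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The ``if'' part is trivial in $(i)$. In $(ii)$, it follows as in Proposition \ref{prop:trump}$(i)$.

For the converses, choose $P$ accordingly and put $Z_0:=X$, $Z_{j+1}:=Z_j'$. By Lemma \ref{lem:drop}, $Z_{d+1}=\emptyset$. For each $j\le d$, apply Proposition \ref{prop:key} to the two families
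\[
z\mapsto1-\min\{1,\dist(z,Z_j\cap\dn x)\},\qquad z\mapsto\min\{1,\dist(z,Z_j\cap\up x)\},
\]
where $\dist(z,\emptyset)=\infty$. Both increase pointwise with $x$, so their admissible functions are monotones. Altogether, we obtain tame monotones $u_1,\dots,u_k$ such that, if they all agree at $x$ and $y$, then $x\equiv_{Z_j}y$ for all $j\le d$. For $(x,y)\in P$, this would give $y\in Z_1$, $y\in Z_2$ and eventually $y\in Z_{d+1}$, which is impossible. Hence every pair in $P$ is distinguished by some $u_i$. In case $(i)$, $\sum_iu_i$ is therefore a strict monotone.

In case $(ii)$, let $\mathbf u:=(u_1,\dots,u_k)$. The nonzero differences $\mathbf u(x)-\mathbf u(y)$ form a tame set of dimension at most $2d$. The $(2d+1)\times k$ matrices that annihilate one of them thus form a set of dimension at most
\[
2d+(2d+1)(k-1)<(2d+1)k .
\]
Choose a matrix $A$ with positive entries outside this set. The components of $A\mathbf u$ are jointly injective strict monotones.
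\end{proof}

\begin{corollary}
For a semialgebraic preorder given by polynomials with rational coefficients, the existence of a strict monotone and that of an injective monotone are decidable. When they exist, formulas for the functions in Theorem \ref{thm:main} can be computed.
\end{corollary}

\begin{proof}
By the preceding proof, existence is equivalent to $Z_{d+1}=\emptyset$, which Tarski's algorithm decides. By transfer, the parameters of the functions can be taken algebraic, so the functions have formulas with rational coefficients. We can enumerate such formulas and test each candidate with the same algorithm.
\end{proof}

\section{Relating tame monotones to topology}\label{sec:top}

A preorder is \emph{closed} if it is a closed subset of $X\times X$. By Levin's theorem \cite{Lev}, a closed preorder on a locally compact second countable Hausdorff space has a continuous strict monotone. The locally compact subsets of $\R^n$ are the locally closed ones, which include all open sets and all closed sets.

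\begin{theorem}\label{thm:cont}
Let $\preceq$ be a closed tame preorder on a locally closed set $X$ of dimension $d$. Then there exist $2d+1$ jointly injective strict monotones that are tame and continuous. There also exists a countable multi-utility of continuous tame functions.
\end{theorem}

The number $2d+1$ is optimal here. Indeed, take equality as the preorder on the $d$-skeleton of the $(2d+2)$-simplex, which does not embed in $\R^{2d}$ by the van Kampen-Flores theorem.

Theorem \ref{thm:cont} needs a further argument, because $\dn x$ may vary discontinuously even for closed preorders. The classical remedy is Nachbin's version of Urysohn's lemma \cite{Nac}, applied along an exhaustion by compact sets. Both steps are infinite. We replace them by the following lemma, proved in Appendix \ref{app:ins}.

\begin{lemma}\label{lem:ins}
Let $\preceq$ be a closed tame preorder on a locally closed set $X$. Let $l\le h$ be tame monotones $X\to[0,1]$, with $l$ upper and $h$ lower semicontinuous. Then there is a continuous tame monotone $f$ with $l\le f\le h$.
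\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Order $Y:=X\times X$ by letting $(x,z)\preceq(x',z')$ if $x\preceq x'$ and $z=z'$. The set $A:=\{(x,z)\mid z\preceq x\}$ is increasing and closed in $Y$. Put
\[
h(w):=1-\sup_{w'\succeq w}\min\big\{1,\dist\big(w',A\cup(\cl Y\setminus Y)\big)\big\}.
\]
Then $h$ is a monotone that equals $1$ exactly on $A$. It is lower semicontinuous, because the preorder is closed and the distance tends to zero as $w'$ approaches $\cl Y\setminus Y$. Lemma \ref{lem:ins}, with $l$ the characteristic function of $A$, gives a continuous tame $G:Y\to[0,1]$ that is monotone in $x$ and satisfies $G(x,z)=1$ if and only if $z\preceq x$.

The set $F:=(\cl X\cup\{0\})\setminus X$ is nonempty and compact. Define
\[
\delta(z):=\tfrac12\min\{1,\dist(z,F)\},\qquad\varphi_x(z):=\sup_{z'\in X}\big(\delta(z')G(x,z')-|z-z'|\big)_+ .
\]
These functions are $1$-Lipschitz on $[0,1]^n$ and increase with $x$. Since $\{z\in X\mid\delta(z)\ge\varepsilon\}$ is compact for every $\varepsilon>0$, the map $x\mapsto\varphi_x$ is continuous in the supremum norm. As $\delta$ is $\frac12$-Lipschitz, we have $\varphi_x(z)\le\delta(z)$ for $z\in X$, with equality exactly when $G(x,z)=1$. Hence $\varphi_x\le\varphi_y$ if and only if $x\preceq y$.

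The evaluations at rational $z$ therefore form the required multi-utility. Proposition \ref{prop:key} gives finitely many jointly injective continuous tame monotones, and we pass to $2d+1$ positive combinations as in Theorem \ref{thm:main}.
\end{proof}

\section{Relating tame monotones to optimization}\label{sec:opt}

The purpose of an injective monotone is that its maximizers are unique up to equivalence \cite[Proposition 3]{HBG}. By a standard convexity argument, a jointly injective family achieves the same with randomly chosen weights.

\begin{corollary}
In the setting of Theorem \ref{thm:cont}, let $\mathbf u$ be the vector of the $2d+1$ monotones, and let $B\subseteq X$ be nonempty and compact. For almost every $\lambda\in(0,\infty)^{2d+1}$, the maximizers of the continuous tame function $\lambda\cdot\mathbf u$ on $B$ form exactly one equivalence class of maximal elements of $B$.
\end{corollary}

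\begin{proof}
Maximizers exist by compactness, and they are maximal because $\lambda\cdot\mathbf u$ is strict. For every maximizer $x$, the vector $\mathbf u(x)$ is a subgradient of the convex function $\lambda\mapsto\max_B\lambda\cdot\mathbf u$. At almost every $\lambda$ there is only one subgradient.
\end{proof}

Notice, $B$ need be neither convex nor tame.

\section{Relating tame monotones to multi-utilities}\label{sec:mu}

For countable multi-utilities, the obstruction from Section \ref{sec:ex} turns out to be the only one. The analogue of Theorem \ref{thm:main}, however, needs a measurability assumption.

\begin{theorem}\label{thm:mu}~
\begin{enumerate}[label=(\roman*)]
\item A tame preorder has either a countable multi-utility or $\mathfrak c$ pairwise conflicting test pairs. In the second case, every multi-utility has at least $\mathfrak c$ members.
\item A tame preorder has a countable multi-utility of Borel functions if and only if it has a countable multi-utility of tame functions.
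\item There is a semialgebraic partial order with a countable multi-utility and without a countable multi-utility of Borel functions.
\end{enumerate}
\end{theorem}

We use the following lemma. Its proof, in Appendix \ref{app:graph}, adapts the colouring by a transcendence basis that Schmerl \cite{Sch} used for algebraic sets (see also \cite{Zap}).

\begin{lemma}\label{lem:graph}
A tame graph without loops has either a proper colouring with countably many colours or a clique of cardinality $\mathfrak c$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:mu}]
$(i)$ Apply Lemma \ref{lem:graph} to the graph of conflicts between test pairs. If $C$ is a set of test pairs without conflicts, then the increasing set $\bigcup_{(x,y)\in C}\up y$ contains the second entry of each pair in $C$ and omits the first. A countable colouring thus gives a countable multi-utility of characteristic functions.

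$(ii)$ Tame functions are Borel. Conversely, assume there is a countable Borel multi-utility. For tame $Z\subseteq X$, put
\[
Z^*:=\{y\in Z\mid\exists x\in X:\ y\not\preceq x\text{ and }y\in\cl(Z\cap\dn x)\}.
\]
We claim that $\dim Z^*<k:=\dim Z$ if $Z\neq\emptyset$. Otherwise, $Z^*$ contains a $k$-dimensional cell that is open in $Z$. Identify it with $\R^k$, and choose a tame witness $x=\xi(y)$ on it. The cell is covered by the countably many Borel sets $\{y\mid u(\xi(y))<c<u(y)\}$, with $u$ in the multi-utility and $c\in\mathbb Q$. One of them, $A$, is comeagre in an open box $V$.

The set $E:=\{(v,y)\in V^2\mid v\preceq\xi(y)\}$ is disjoint from $A^2$, and its closure contains the diagonal of $V$. Decompose $E$ into $C^1$ cells on which both projections have constant rank. The closure of one cell $E_0$ contains a $k$-dimensional part of the diagonal. Both projections of $E_0$ then have $k$-dimensional image, so they have rank $k$ and are open maps. The two preimages of $A$ are thus comeagre in $E_0$, and $E_0$ meets $A^2$. This contradiction proves the claim.

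Consequently, the sequence $Z_0:=X$, $Z_{j+1}:=Z_j^*$ reaches $\emptyset$. If $y\not\preceq x$ and $y\in Z_j\setminus Z_{j+1}$, then $y\notin\cl(Z_j\cap\dn x)$. Hence the tame monotones $x\mapsto-\min\{1,\dist(z,Z_j\cap\dn x)\}$, with $z\in\mathbb Q^n$, form a multi-utility.

$(iii)$ Let $\Gamma:=\{(t,t^2)\mid t>0\}$ and $X:=\R^2\times\{0,1\}$. The only strict relations are $(a,0)\prec(b,1)$ for $b-a\in\Gamma$. Since $\cl\Gamma=\Gamma\cup\{0\}$, the increasing hulls of the sets $Q\times\{j\}$, with $Q$ a rational box, separate all test pairs except the pairs $((a,1),(a,0))$. Two of these conflict exactly when $a-a'\in\pm\Gamma$. This graph has no triangles, because $(s+t)^2\ne s^2+t^2$ for $s,t>0$. By Lemma \ref{lem:graph} and the argument for $(i)$, there is a countable multi-utility.

A countable Borel multi-utility would cover $\R^2$ by countably many Borel sets $A$ with $(A-A)\cap\Gamma=\emptyset$. One of them would have positive measure. By Steinhaus' theorem, $A-A$ would then contain a neighbourhood of $0$, and so meet $\Gamma$.
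\end{proof}

\section{Discussion}

For tame preorders, strict monotones can always be made tame, and injective monotones can be replaced by finitely many tame ones. Countable multi-utilities can be made tame exactly when they can be made Borel. Theorem \ref{thm:mu}$(iii)$ shows that the first two statements do not follow from a general transfer principle.

\paragraph{Existence of monotones.} For arbitrary preorders, the existence of strict and injective monotones is characterized by countable separating families \cite{Her,HBG}, and strict monotones have been characterized for arbitrary binary relations \cite{GM}. These criteria give no finite description of the resulting function. The obstructions produced in the proof of Lemma \ref{lem:drop} are versions of Debreu's lexicographic example \cite{Deb} and of the example in \cite[Proposition 2]{HBG2}.

\paragraph{Tame representations.} The closest earlier results are the tame utility theorems for continuous or upper semicontinuous total preorders \cite{BZ,RW}. Without totality, Ramakrishnan and Steinhorn \cite{RS} showed that a tame partial order has a tame total extension, and Ramakrishnan \cite{Ram} showed that a tame total order embeds tamely in a lexicographic power of $\R$. Only the first coordinate of such an embedding need be a monotone, whereas in Theorem \ref{thm:main}$(ii)$ every coordinate is a strict monotone. For closed equivalence relations on compact sets, Theorem \ref{thm:cont} recovers the tame quotients of \cite{Bru} and \cite[Chapter 10]{vdD}. For compact sets ordered by inclusion, Proposition \ref{prop:key} gives a finite and jointly injective counterpart of Whitney's size function \cite{Whi}, which is an infinite series.

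\paragraph{Trumping.} It was shown in \cite{HBG3} that characterizations of trumping by strict monotones need infinitely many functions. Proposition \ref{prop:trump} raises the bound to $\mathfrak c$ for $n\ge4$, and it holds for arbitrary monotones.

\paragraph{Open questions.} The proof of Proposition \ref{prop:key} uses logical compactness, and gives no explicit bound on the degrees of the polynomials that define the monotones. Such bounds would matter in applications. We have also not characterized the tame preorders with a \emph{finite} multi-utility, and we do not know whether this property is decidable in the semialgebraic case.

\appendix
\section{Appendix}

\subsection{Facts about tame sets}\label{app:facts}

We use the following standard facts, with $\dim\emptyset=-\infty$. See \cite{vdD} for (T1)--(T4), \cite{LS} for (T5) and \cite{PS} for (T6).

\begin{enumerate}[label=(T\arabic*)]
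\item A tame set is a finite disjoint union of cells, each tamely homeomorphic to some $\R^k$. The cells can be chosen $C^1$ and such that finitely many given tame maps are $C^1$ of constant rank on each. A tame function of one variable is continuous and monotone on each of finitely many intervals and points, whose number is bounded in tame families.
\item One can tamely choose a point in each member of a tame family of nonempty sets, and representatives for a tame equivalence relation.
\item Dimension is definable in families and additive over fibres of constant dimension, and $\dim(\cl A\setminus A)<\dim A$ for nonempty tame $A$. In particular, $A$ contains a dense open subset of $\cl A$. If $A\subseteq Z$ and $\dim A=\dim Z$, then $A$ contains a cell of that dimension which is open in $Z$. The discontinuities of a tame function form a set of smaller dimension than its domain.
\item A continuous tame function on a relatively closed subset of a tame set has a continuous tame extension.
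\item The Hausdorff limits of a tame family of nonempty compact subsets of a cube form a tame family.
\item In an elementary extension $N$, (T1)--(T3) remain true for definable sets. The definable closure of any subset is an elementary substructure of $N$, and definable closure has the exchange property.
\end{enumerate}

The next two observations are also well known (for the first, see \cite{DP}).

\begin{lemma}\label{lem:basic}~
\begin{enumerate}[label=(\roman*)]
\item Let $(E_v)_{v\in Z}$ be a tame family of subsets of $\R^m$, with $Z\ne\emptyset$. Outside a tame subset of $Z$ of smaller dimension, all the functions $v\mapsto\min\{1,\dist(w,E_v)\}$, $w\in\R^m$, are continuous as functions on $Z$.
\item Let $E$ be an irreflexive relation on a cell $Y$ such that $E\cap V^2$ has interior in $Y^2$ for every nonempty tame open $V\subseteq Y$. Then there is a set of cardinality $\mathfrak c$ any two of whose points are related by $E$ in some order.
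\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ The functions are $1$-Lipschitz in $w$, so it suffices to consider rational $w$. The exceptional set is thus tame and a countable union of tame sets of smaller dimension. By Baire's theorem, it contains no cell of dimension $\dim Z$.

$(ii)$ Every nonempty open set contains compact sets $K_0,K_1$ with nonempty interiors and $K_0\times K_1\subseteq E$. They are disjoint by irreflexivity. Repeat this inside both interiors, and choose one point along each branch of the resulting binary tree.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Proposition \ref{prop:key}}

Constants are admissible, and admissibility is preserved by adding constants and by taking finite-valued suprema and infima. Since $\rho\le1$, subtracting its infimum from an admissible function makes it take values in $[0,1]$. We first show that tame families of such functions are Lipschitz in the parameter at almost every point.

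\begin{lemma}\label{lem:lip}
If $(g_t)_{t\in\R}$ is a tame family of admissible functions $X\to[0,1]$, then
\[
\Lambda(t):=\sup_{s\ne t}\frac{\|g_s-g_t\|_\infty}{|s-t|}
\]
is finite for all but finitely many $t$.
\end{lemma}

\begin{proof}
Call a tame set $Z$ with a tame pseudometric $d_Z$ \emph{short} if, for every tame family of maps $\gamma_a:\R\to Z$, the sums
\[
\sum_{j\in\mathbb Z}d_Z\big(\gamma_a(t+j\eta),\gamma_a(t+(j+1)\eta)\big)
\]
are bounded uniformly in $a$, $t$ and $\eta>0$. By (T1), cubes are short.

We claim that, if $Z$ is short, then so is any tame family of $1$-Lipschitz functions $Z\to[0,1]$ with the supremum norm. Let $t\mapsto h_{a,t}$ be a tame family of curves in it. We suppress $a$. By (T2), choose $z(t)\in Z$, tamely in $(a,\eta,t)$, with
\[
\|h_{t+\eta}-h_t\|_\infty\le2\,|h_{t+\eta}(z(t))-h_t(z(t))| .
\]
Putting $\kappa(t):=h_t(z(t))$, we get
\[
\|h_{t+\eta}-h_t\|_\infty\le2\,|\kappa(t+\eta)-\kappa(t)|+2\,d_Z(z(t),z(t+\eta)).
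\]
Here $\kappa$ and $z$ are tame families of curves in $[0,1]$ and $Z$, indexed by $(a,\eta)$. Summing along $t+\mathbb Z\eta$ proves the claim.

By the claim, $X$ is short for $\|\varphi_x-\varphi_y\|_\infty$. Admissible functions are $1$-Lipschitz for this pseudometric, so the claim also applies to $(g_t)$. Hence $\sum_j\|g_{t+(j+1)\eta}-g_{t+j\eta}\|_\infty\le C$ for all $t$ and $\eta$. Integrating over $t\in[0,\eta]$ gives
\[
\int_\R\frac{\|g_{t\pm\eta}-g_t\|_\infty}{\eta}\,dt\le C .
\]
As $\eta\downarrow0$, both integrands converge in $[0,\infty]$ by (T1). By Fatou's lemma, both limits are finite almost everywhere. Where they are, $\Lambda$ is finite, since $\|g_s-g_t\|_\infty\le1$. Finally, a tame null subset of $\R$ is finite.
\end{proof}

Now let $N$ be an elementary extension of our structure, and fix $x,y\in X(N)$. We interpret definable functions, suprema and admissibility in $N$. For an elementary substructure $M\supseteq\R$, write $M\langle b\rangle$ for the definable closure of $M\cup\{b\}$. Every $M\langle b\rangle$-definable admissible function has the form $g_b$ for an $M$-definable family $(g_t)_{t\in N}$ of admissible functions, since inadmissible members can be replaced by $0$. Call $M$ \emph{blind} if
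\[
g(x)=g(y)\in M\quad\text{for every $M$-definable admissible }g .
\]

\begin{lemma}\label{lem:blind}
If $M$ is blind, then so is $M\langle b\rangle$ for every $b\in N$.
\end{lemma}

\begin{proof}
We may assume $b\notin M$ and $0<b<1$. Replacing $b$ by $1-b$ if necessary, we may also assume that $M$ has no least element above $b$. We use the following observation twice.
\begin{quote}
$(\dagger)$ For every $M$-definable family $(g_t)$ of admissible functions, there are $M$-definable functions $\psi_1,\dots,\psi_r$ such that each $t\in M$ satisfies $g_t(x)=g_t(y)=\psi_j(t)$ for some $j$.
\end{quote}
To see this, let $Y\subseteq X(N)$ be an $M$-definable set containing $x$, of least dimension $k$. For each $t$, only finitely many level sets of $g_t|_Y$ have dimension $k$, and their number is uniformly bounded. Let the $\psi_j(t)$ list the corresponding values. For $t\in M$, the level set through $x$ is $M$-definable by blindness, so it has dimension $k$. This proves $(\dagger)$.

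Let $g_b$ be given. The sets $\{t\in N\mid g_t(x)=g_t(y)=\psi_j(t)\}$ cover $M$ and are finite unions of intervals and points. One of these intervals contains a coinitial subset of $\{m\in M\mid m>b\}$. Subtracting the corresponding $\psi_j(t)$ from $g_t$, we find $\beta\in M\cap(b,1]$ such that
\begin{equation}\label{eq:zero}
g_t(x)=g_t(y)=0\quad\text{for all }m\in M\cap(b,\beta]\text{ and }t\in[m,\beta].
\end{equation}
It suffices to prove $g_b(x)=g_b(y)=0$. We may truncate all $g_t$ to $[-1,1]$. Suppose $g_b(x)>0$.

For $0\le\alpha<\beta$, the function $s_\alpha:=\sup_{\alpha<t\le\beta}g_t$ is admissible, and it is nonincreasing in $\alpha$. For $\alpha\in I:=M\cap[0,b)$, the value $s_\alpha(x)$ is a positive element of $M$. We claim that there is $\delta\in M$ with
\begin{equation}\label{eq:delta}
s_\alpha(x)>\delta>0\quad\text{for all }\alpha\in I .
\end{equation}
This is clear if $I$ has a greatest element. Otherwise, by $(\dagger)$, there is an $M$-definable $\sigma$ with $s_\alpha(x)=\sigma(\alpha)$ for a cofinal set of $\alpha\in I$. In this case $M$ has no nearest element on either side of $b$. So, by (T1), $\sigma$ is continuous and of constant sign on a closed interval around $b$ with endpoints in $M$. The sign is positive, and half the minimum of $\sigma$ on that interval serves as $\delta$.

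The function $f:=\sup_{0\le t\le\beta}\min\{g_t,\delta t\}$ is admissible and $M$-definable, so $m_0:=f(x)/\delta$ lies in $M$. For each $\alpha\in I$, \eqref{eq:delta} gives $t\in(\alpha,\beta]$ with $g_t(x)>\delta\ge\delta t$, whence $m_0>\alpha$. Therefore $m_0>b$. By \eqref{eq:zero}, $m_0\le m$ for all $m\in M\cap(b,\beta]$. Thus $m_0$ is the least element of $M$ above $b$, a contradiction.

The case $g_b(x)<0$ follows by changing the signs of all functions, which exchanges the two arguments of $\rho$. The same reasoning applies to $y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Suppose no finite family works. By the compactness theorem, there are $N$ and $x,y\in X(N)$ with $\varphi_x\ne\varphi_y$ and $u(x)=u(y)$ for every tame admissible $u$. Let $M$ be the definable closure of $\R$ together with the values $u(x)$ of all tame admissible $u:X\to[0,1]$. We show that $M$ is blind.

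Call a definably closed $K$ with $\R\subseteq K\subseteq M$ \emph{good} if $g(x)=g(y)\in M$ for every $K$-definable admissible $g$. Then $\R$ is good. A formula has finitely many parameters, so it suffices to show that $K\langle c\rangle$ is good whenever $K$ is good and $c=u(x)\notin K$ is one of the above values.

Let $(g_t)$ be a $K$-definable family of admissible functions with values in $[0,1]$. For each defining formula, Lemma \ref{lem:lip} is a first-order statement about its parameters, so it holds in $N$. With $1/\infty=0$, put
\[
\varepsilon(t):=\inf_s\Big(|t-s|+\frac1{1+\Lambda(s)}\Big).
\]
This function is $1$-Lipschitz and satisfies $0\le\varepsilon\le1/(1+\Lambda)$. Hence
\[
\|\varepsilon(t)g_t-\varepsilon(s)g_s\|_\infty\le\varepsilon(t)\|g_t-g_s\|_\infty+|\varepsilon(t)-\varepsilon(s)|\le2|t-s| .
\]
Outside a finite subset of $K$, the function $\Lambda$ is finite and continuous, so $\varepsilon(c)>0$. Now define
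\[
f(w):=\tfrac15\big(2u(w)+\varepsilon(u(w))\,g_{u(w)}(w)\big).
\]
For $w,w'\in X(N)$ with $t=u(w)$ and $s=u(w')$, we get
\[
5\big(f(w)-f(w')\big)\le2(t-s)+2|t-s|+\rho(w,w')\le5\rho(w,w'),
\]
because $2(t-s)+2|t-s|=4(t-s)_+$ and $u$ is admissible. Thus $f$ is admissible and $K$-definable, and so $f(x)=f(y)\in M$. Since $u(x)=u(y)=c$,
\[
g_c(x)=\frac{5f(x)-2c}{\varepsilon(c)}=g_c(y)\in M .
\]
Hence $K\langle c\rangle$ is good, and $M$ is blind.

Choose $z=(z_1,\dots,z_n)$ in $N$ with $\varphi_x(z)\ne\varphi_y(z)$. By Lemma \ref{lem:blind}, $M\langle z_1\rangle\cdots\langle z_n\rangle$ is blind. But $w\mapsto\varphi_w(z)$ is admissible and definable over it, a contradiction.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:drop}}

Suppose $\dim Z'=\dim Z$. By (T2) and (T3), there are a cell $U\subseteq Z'$ that is open in $Z$ and a tame map $\xi:U\to X$ with $(\xi(y),y)\in P$ and $\xi(y)\equiv_Zy$. For $y,w\in U$, write $y\sqsubset w$ if
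\[
a\preceq b\quad\text{for all }a\in\{y,\xi(y)\}\text{ and }b\in\{w,\xi(w)\}.
\]
This relation is transitive, and it is irreflexive because $\xi(y)\not\sim y$. Along a $\sqsubset$-chain, the open intervals between $u(y)$ and $u(\xi(y))$ are nonempty and pairwise disjoint. Hence every such chain is countable. We construct an uncountable one.

By (T3), the intersection of two tame sets with the same closure is dense in that closure. Since $\xi(y)\equiv_Zy$, each $y\in U$ is therefore
\begin{enumerate}[label=(\alph*)]
\item a limit of points of $U$ lying above both $y$ and $\xi(y)$, and
\item a limit of points of $U$ lying below both $y$ and $\xi(y)$.
\end{enumerate}
For $v\in U$, put $E_v:=\{w\in U\mid v\preceq w\text{ and }v\preceq\xi(w)\}$. Let $U_1$ be a nonempty tame open subset of $U$ that avoids the exceptional set of Lemma \ref{lem:basic}$(i)$. For $v\in U_1$, (b) gives $v_j\to v$ with $v\in E_{v_j}$, so $v\in\cl E_v$. Given $y\in U_1$, choose $v\in U_1$ close to $y$ as in (a), and then $w\in E_v$ close to $v$. Then $y\sqsubset w$. Thus every $y\in U_1$ lies in the closure of
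\[
S(y):=\{w\in U_1\mid y\sqsubset w\}.
\]

The next step resembles Krener's argument for accessible sets \cite{Kre}. Choose $y_0\in U_1$ and an open ball $O\ni y_0$ such that the nonempty set $W:=S(y_0)\cap O$ has the least possible dimension $e$. Let $Y$ be an $e$-dimensional cell that is open in $W$. Let $V\subseteq Y$ be tame and open, and let $y\in V$. By transitivity, $S(y)\cap O'\subseteq V$ for a small ball $O'\ni y$. By minimality, $S(y)\cap V$ then has dimension $e$. Hence $\sqsubset$ meets $V^2$ in a set of dimension $2e$, which has interior. Lemma \ref{lem:basic}$(ii)$ now gives an uncountable chain. \qed

\subsubsection{Proof of Lemma \ref{lem:ins}}\label{app:ins}

\emph{Step 1: insertion without an order.} Let $L\le H$ be tame functions on any tame set, with $L$ upper and $H$ lower semicontinuous. Then some continuous tame function lies between them. Indeed, their discontinuities lie in a relatively closed tame set of smaller dimension. By induction, there is such a function on that set. Extend it by (T4) to a continuous tame $\tilde v$. Then $\min\{H,\max\{L,\tilde v\}\}$ is continuous off that set, and by semicontinuity also at its points.

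\medskip\noindent\emph{Step 2: the inductive statement.} A \emph{bracket} is a pair $p=(D_p,U_p)$ of closed subsets of $X$ with $x\preceq y$ for all $x\in D_p$ and $y\in U_p$. Let $F:=(\cl X\cup\{0\})\setminus X$, which is compact and nonempty. We give brackets the Hausdorff metric of the compact sets $(D_p\cup F)\times(U_p\cup F)$. If $p_j\to p$, then every point of $D_p$ is a limit of points of $D_{p_j}$, and every such limit in $X$ belongs to $D_p$. The same holds for $U_p$. As $\preceq$ is closed, Hausdorff limits of brackets are brackets.

Call a pair $(l,h)$ as in the lemma a \emph{sandwich}. Another sandwich $(l',h')$ \emph{refines} it if $l\le l'\le h'\le h$. Put
\[
L(p):=\inf_{U_p}l,\qquad H(p):=\sup_{D_p}h,
\]
with $\inf\emptyset=1$ and $\sup\emptyset=0$. Then $L$ is upper and $H$ lower semicontinuous. The sandwich is \emph{tight} at $p$ if $H(p)\le L(p)$, a property preserved by refinement. We prove the following.
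\begin{quote}
For every tame family $\mathcal Y$ of brackets, every sandwich has a refinement that is tight at all members of $\mathcal Y$.
\end{quote}
For the family $(\{x\},\{x\})_{x\in X}$, this gives $l'=h'$, which is the required continuous monotone. We argue by induction on the dimension of $\mathcal Y$, parametrized without repetitions by (T2). The empty family is trivial.

\medskip\noindent\emph{Step 3: reductions.} Replace $U_p$ by the set of upper bounds of $D_p$, and then $D_p$ by the set of lower bounds of the new $U_p$. This enlarges both sets, so it strengthens tightness, and it does not raise the dimension of the family. We may thus assume that $D_p$ is decreasing and $U_p$ increasing for all $p\in\mathcal Y$.

Let $W$ be the closure of $\mathcal Y$, a compact tame family by (T5). Proposition \ref{prop:key}, applied to truncated distance functions, gives a continuous tame injection of $W$ into a Euclidean space. We identify $W$ with its image, so $\dim(W\setminus\mathcal Y)<\dim\mathcal Y=\dim W$. Let $p\le q$ mean $D_p\subseteq D_q$ and $U_q\subseteq U_p$. This is a closed order on $W$, and $L,H$ are monotones for it.

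Choose a compact tame $B\subseteq W$ of smaller dimension that contains $W\setminus\mathcal Y$ and the exceptional set of Lemma \ref{lem:basic}$(i)$ for the family $(\{p\mid p\le q\})_{q\in W}$. Notice, $B$ does not depend on the sandwich. By induction, we may assume that the sandwich is tight on $B$. Then $O:=\{p\in W\mid L(p)<H(p)\}$ is open and disjoint from $B$. Put $T:=W\setminus O$.

\medskip\noindent\emph{Step 4: a continuous function on $O$.} We find a continuous tame $v$ on $O$ with $L\le v\le H$ and
\begin{equation}\label{eq:bd}
H(p)\le\liminf v(p_j)\le\limsup v(p_j)\le L(p)\quad\text{whenever }O\ni p_j\to p\in T .
\end{equation}
By Step 1, there is a continuous tame $v_0$ on $O$ between $L$ and $H$. If $T=\emptyset$, take $v:=v_0$. Otherwise, for $q\in O$ put $r(q):=\dist(q,T)^{1/2}$ and
\[
a(q):=\max_{p\in W}\Big(L(p)-\frac{|p-q|}{r(q)}\Big),\qquad b(q):=\min_{p\in W}\Big(H(p)+\frac{|p-q|}{r(q)}\Big).
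\]
These functions are continuous, with $a\ge L$ and $b\le H$. The extrema are attained within distance $r(q)$ of $q$. Hence $\limsup a(q)\le L(p)$ and $\liminf b(q)\ge H(p)$ as $q\to p\in T$. If $p'\in T$ is nearest to $q$, then
\[
b(q)\le H(p')+r(q)\le L(p')+r(q)\le a(q)+2r(q).
\]
Thus both $a$ and $b$ satisfy \eqref{eq:bd}. So does the median $v$ of $a,b,v_0$, and $L\le\min\{a,v_0\}\le v\le\max\{b,v_0\}\le H$.

\medskip\noindent\emph{Step 5: making it monotone.} For $q\in O$, put $w(q):=\sup\{v(p)\mid p\in O,\ p\le q\}$. Then $w$ is a monotone with $v\le w\le H$. It is lower semicontinuous: if $q_j\to q\in O$ and $p\le q$, then, as $q\notin B$, there are $p_j\le q_j$ with $p_j\to p$.

Next, let $O\ni q_j\to q\in W$, and choose $p_j\le q_j$ in $O$ with $w(q_j)-v(p_j)\to0$. Passing to a subsequence, assume $p_j\to p\le q$. If $p\in T$, then $\limsup w(q_j)\le L(p)\le L(q)$. If $p\in O$, then $w(q_j)\to v(p)$, which is at most $w(q)$ when $q\in O$, and at most $H(p)\le H(q)\le L(q)$ when $q\in T$. Hence $w$ is continuous and satisfies \eqref{eq:bd}.

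\medskip\noindent\emph{Step 6: the refinement.} Define
\begin{align*}
l'(x)&:=\max\big\{l(x),\ \sup\{w(p)\mid p\in O,\ x\in U_p\}\big\},\\
h'(x)&:=\min\big\{h(x),\ \inf\{w(p)\mid p\in O,\ x\in D_p\}\big\}.
\end{align*}
These are tame monotones, because $O\subseteq\mathcal Y$. Suppose $x_j\to x\in X$ with $x_j\in U_{p_j}$ and $O\ni p_j\to p$. Then $x\in U_p$, and $\limsup w(p_j)$ is at most $w(p)$ if $p\in O$, and at most $L(p)\le l(x)$ if $p\in T$. As $W$ is compact, $l'$ is upper semicontinuous. Symmetrically, $h'$ is lower semicontinuous.

Let $p,q\in O$. If $x\in U_p$, then $w(p)\le H(p)\le h(x)$. If $x\in D_q$, then $l(x)\le L(q)\le w(q)$. If $x\in U_p\cap D_q$, then $p\le q$, so $w(p)\le w(q)$. Therefore $l'\le h'$. The refinement is still tight on $T$, and for $p\in O$ we have $\sup_{D_p}h'\le w(p)\le\inf_{U_p}l'$. \qed

\subsubsection{Proof of Lemma \ref{lem:graph}}\label{app:graph}

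Assume the vertex set $V$ is nonempty and there is no clique of cardinality $\mathfrak c$. We work in the real field with predicates for $V$ and for the edges, which is an o-minimal structure in a countable language. By (T6), $\R$ has a basis $\mathcal B$ with respect to definable closure. A tuple of distinct elements of $\mathcal B$ lies in the interior of every $\emptyset$-definable set containing it. Write each vertex as $f(t)$, where $f:\R^k\to V$ is $\emptyset$-definable and $t$ is a tuple of distinct elements of $\mathcal B$.

Fix $f$ and a nonempty $J\subseteq\{1,\dots,k\}$. For $s\in\R^J$, let $t[s]$ be $t$ with its $J$-coordinates $t_J$ replaced by $s$. Let $E_J$ be the interior of
\[
\{(t,s)\in\R^k\times\R^J\mid f(t)\text{ is adjacent to }f(t[s])\},
\]
and put $D_J:=\{t\mid(t,t_J)\in\cl E_J\}$.

Suppose $D_J$ contains an open box. By Lemma \ref{lem:basic}$(i)$, we can fix the coordinates outside $J$ so that the closure of the corresponding fibre of $E_J$ contains the diagonal of an open box in $\R^J$. This fibre is an open irreflexive relation. Lemma \ref{lem:basic}$(ii)$ gives $\mathfrak c$ points with pairwise adjacent images, contrary to our assumption. Hence $D_J$ has empty interior, and so contains no tuple of distinct elements of $\mathcal B$.

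For each vertex $f(t)$, we can therefore choose a box $I=I_1\times\dots\times I_k\ni t$, with pairwise disjoint open rational intervals as sides, such that $I\times I_J$ misses $E_J$ for every nonempty $J$. Give the vertex the colour $(f,I)$. There are countably many colours.

Suppose two adjacent vertices $f(t)$ and $f(t')$ have the same colour, and let $J:=\{i\mid t_i\ne t_i'\}$, which is nonempty. As the intervals are disjoint, $(t,t'_J)$ consists of distinct elements of $\mathcal B$. Hence it lies in $E_J$. It also lies in $I\times I_J$, a contradiction. \qed

\end{document}
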